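# COUNTING CONTROL SETS NEAR A SHIL'NIKOV BIFURCATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider control-affine systems in $\mathbb R^3$ with control range of size $\rho$. The uncontrolled system generically unfolds an orbit homoclinic to a saddle-focus with eigenvalues $\lambda,-\mu\pm i\omega$, where $0<\mu<\lambda$, and the linearization at the saddle-focus is controllable. We count the control sets, relative to a small neighborhood of the loop, which contain the equilibrium or an uncontrolled periodic orbit with all return times at least $\tau$. For large $\tau$, and uniformly in the parameter, there are at most one, two, or three of them once $\rho$ exceeds a constant multiple of $e^{-\mu\tau}$, $e^{-\min(\lambda,3\mu)\tau}$, or $e^{-\min(2\lambda-\mu,3\mu)\tau}$, respectively. The first two scales are optimal. If $\lambda\ne2\mu$, so is the third, and on smaller scales the number is unbounded. If $\lambda<2\mu$, the third scale is also the threshold for invariant control sets with such return times.

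**MSC 2020:** 93B05, 93C15, 34C37, 37G20

## 1. Introduction

Small controls thicken the recurrent orbits of a differential equation to control sets, the maximal regions of approximate controllability; cf. Colonius and Kliemann [2]. As the control range grows, these regions merge. The present paper determines how much control is needed to merge the control sets generated by a Shil'nikov loop.

Häckl and Schneider [9] analyze control sets near a Takens–Bogdanov point, and Homburg and Young [10] treat bifurcations of planar equations with bounded noise. Colonius, Hasan, and Rokni Lamouki [1] study homoclinic bifurcations in dimensions two and three which produce a unique limit cycle. They obtain two families of control sets and discuss when the two coincide. They leave open the case of a saddle-focus with positive saddle quantity.

In that case there are infinitely many periodic orbits (Shil'nikov [15]). The unfolding contains folds and period doublings [6, 7], there may be infinitely many attracting or repelling cycles (Ovsyannikov and Shil'nikov [13]), and no finite-parameter family captures all bifurcations [8]. Eaves and Balmforth [5] study stochastic perturbations by asymptotic and numerical methods. For bounded noise in the related Hénon map, cf. Lamb, Rasmussen, and Tey [11].

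We consider smooth systems in $\mathbb R^3$,
$$\dot x=f_0(\alpha,x)+\sum_{i=1}^m u_i(t)f_i(\alpha,x),\qquad u(t)\in\rho U, \tag{1.1}$$
where $U\subset\mathbb R^m$ is compact and convex with $0\in\operatorname{int}U$. The parameter $\alpha$ splits a Shil'nikov loop with nonzero speed, and the linearization at the saddle-focus is controllable. Every periodic orbit generates a family of control sets. **For given $\rho$, how many of these infinitely many families are different?**

We work in a small neighborhood of the loop and consider the equilibrium together with the periodic orbits whose return times are all at least $\tau$. These orbits may make any number of rounds. For large $\tau$, Theorem 4.1 gives three explicit scales for $\rho$, above which the answer is at most one, two, and three. The scales are optimal, except possibly the third when the saddle index $\nu=\mu/\lambda$ equals $1/2$.

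Besides this classical value, $\nu=1/3$ is critical. For $\nu\le1/3$ the second and third scales coincide, so a bound of two gives way directly to no bound. For $\nu>1/2$, Theorem 4.7 finds the order of the largest $\rho$ for which an invariant control set with these return times can exist.

The lower bound at the third scale adapts two known ideas: rescaling to a quadratic map (cf. Palis and Takens [14]) and truncation of the period doubling cascade by noise [3, 17]. The main new points are the upper bounds, which hold for all these orbits and all small parameters at once, and the second threshold.

Section 2 describes the return map, and Section 3 relates its chains to controlled trajectories. Section 4 contains the main results. Section 5 gives an example, and Section 6 lists open problems.

**Notation.** The letters $c,C$ denote positive constants which may change from line to line. They do not depend on $\alpha,\rho,\tau$ or on the quantities $\delta,\varepsilon,k,r$ below. We write $a\asymp b$ if $cb\le a\le Cb$. On $\mathbb R^2$ we use the maximum norm.

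## 2. The return map of an orbit homoclinic to a saddle-focus

We suppose that the solutions of (1.1) exist for all times and that the following conditions hold.

**(H1)** The equation $\dot x=f_0(0,x)$ has an orbit $\Gamma_0$ homoclinic to an equilibrium $x_0$ with eigenvalues $\lambda_0,-\mu_0\pm i\omega_0$, where $0<\mu_0<\lambda_0$ and $\omega_0>0$.

**(H2)** The split function $\beta(\alpha)$ defined below satisfies $\beta'(0)\neq0$.

**(H3)** For $\alpha=0$, the linearization of (1.1) at $x=x_0$, $u=0$ is controllable.

Throughout, $\alpha$ lies in a sufficiently small fixed interval around $0$. The equilibrium persists as $x_\alpha$, with eigenvalues $\lambda$, $\kappa=-\mu+i\omega$ and $\bar\kappa$ depending smoothly on $\alpha$. Put $\nu=\mu/\lambda$ and $\nu_0=\mu_0/\lambda_0$.

We use the normal form of Ovsyannikov and Shil'nikov, cf. [16, Theorem 2.17 and Appendix A] and [12, formulas (1), (2)]. It is obtained by a change of coordinates and multiplication of the vector field by a positive function equal to $1$ at $x_\alpha$. Both can be taken of any finite smoothness in $(\alpha,x)$. Near $x_\alpha$ the uncontrolled system becomes
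$$\dot y=\lambda y,\qquad \dot w=\kappa w+y\,Q(w,y)[w,w],\qquad (w,y)\in\mathbb C\times\mathbb R, \tag{2.1}$$
where $Q(w,y)$ is real bilinear. We multiply the whole right-hand side of (1.1) by the same function. This leaves reachable sets unchanged.

After a linear rescaling, (2.1) holds for $|w|\le3$, $|y|\le2$, this chart is a small neighborhood of $x_\alpha$, and $Q$ is $C^1$-small. We arrange that $\Gamma_0$ leaves along the positive $y$-axis and returns through $(w,y)=(1,0)$. For small $z_0>0$ let
$$\Sigma=\{(w,y)\mid w=e^z,\ z\in\mathbb R,\ |z|\le z_0,\ |y|\le z_0\},$$
with coordinates $(y,z)$. We call $y$ the *height*. After an $\alpha$-dependent scaling of $w$, the unstable manifold first meets $\Sigma$ at $(\beta(\alpha),0)$.

For small $y_0$, the return map $P=(Y,Z)$ is defined and injective for $0<y\le y_0$. We extend it to $\Sigma^+=\{0\le y\le y_0\}$ by $P(0,z)=(\beta,0)$. Write $[T,z]$ for the point $(e^{-\lambda T},z)$. Its orbit reaches $y=1$ after the *passage time* $T$. Its return time, measured in the original time, is $T+O(1)$.

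**Lemma 2.1.** *There is a real linear isomorphism $M:\mathbb C\to\mathbb R^2$, continuous in $\alpha$, with*
$$P[T,z]=(\beta,0)+M(e^{z+\kappa T})+R(T,z), \tag{2.2}$$
*where $R$ and its derivatives up to order three are $O(e^{-2\mu T})$.*

*Proof.* Put $w=e^{\kappa t}v$ and $y=e^{\lambda(t-T)}$ in (2.1). Then $\dot v=H(t,T,v)$ and $v(0)=e^z$. For $0\le t\le T$, the function $H$ and its derivatives up to order three are bounded by
$$Ce^{\lambda(t-T)}e^{-\mu t}=Ce^{-\mu T}e^{-(\lambda-\mu)(T-t)}.$$
This bound and its integral over $[0,T]$ are $O(e^{-\mu T})$. By Gronwall's inequality for the variational equations, $v-e^z$ and its derivatives in $(t,T,z)$ up to order three are $O(e^{-\mu T})$. Now set $t=T$ and compose with the local diffeomorphism from $\{y=1\}$ to $\Sigma$, whose derivative at $w=0$ is $M$. ∎

In particular,
$$|P-(\beta,0)|+|\partial_TP|+|\partial_zP|\le Cy^\nu. \tag{2.3}$$
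The first component of $M(e^{\kappa T})$ is $g(T)=ae^{-\mu T}\cos(\omega T+\phi)$ with $a>0$. Its critical points $t_k$ have spacing $\pi/\omega$, and
$$|g(t_k)|\asymp e^{-\mu t_k},\qquad g(t_{k+1})=-e^{-\pi\mu/\omega}g(t_k),\qquad g''(t_k)=-|\kappa|^2g(t_k).$$
For large $T$ and small $|z|$, Lemma 2.1 yields two further properties.

**(P1)** Given $b>0$, one has $|\partial_TY|\ge c(b)e^{-\mu T}$ if $T$ has distance at least $b$ from all $t_k$.

**(P2)** Let $b_0>0$ be small, $|T-t_k|\le2b_0$, and $s=e^{-\mu t_k}$. Up to a relative error of $1/100$, the derivatives $\partial_T^2Y$, $\partial_zY$, $\partial_TZ$ equal $g''(t_k)$, $g(t_k)$, and a number of modulus $\asymp s$, respectively. Moreover $|\partial_TY|\le Cb_0s$. The constants do not depend on $b_0$.

The assertion on $\partial_TZ$ holds because $M(\kappa e^{\kappa t_k})$ has norm $\asymp s$ and vanishing first component. We fix a sufficiently small $b_0$.

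## 3. Control sets and chains of the return map

Fix a small open neighborhood $V$ of $\Gamma_0\cup\{x_0\}$, with $|y|<y_0/2$ and $|z|<z_0/2$ on $V\cap\Sigma$. For small $\rho$, a trajectory in $V$ starting on $\Sigma$ can meet $\Sigma$ again only after reaching $y=1$ within the chart and then following $\Gamma_0$ for a bounded time. The time to reach $y=1$ is again called the passage time. Every uncontrolled periodic orbit in $V$ meets $\Sigma$.

Let $\mathcal O_V^+(x)$ be the set reachable from $x$ by trajectories in $V$.

**Definition 3.1.** A *control set (relative to $V$)* is a maximal set $D\subset V$ such that every $x\in D$ has a forward trajectory in $D$ and satisfies $D\subset\operatorname{cl}\mathcal O_V^+(x)$.

Two control sets are equal or disjoint. The equilibrium and every periodic trajectory in $V$ each lie in exactly one of them.

An *$\varepsilon$-chain* is a sequence $p_n=(y_n,z_n)$ in $\Sigma^+$ whose *jumps* $p_{n+1}-P(p_n)$ have norm at most $\varepsilon$. The next lemma is a quantitative form of the relation between chains and controls in [2, Chapter 4]. Its constants do not depend on the passage times.

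**Lemma 3.2.** *There are $c_0,C_0,\bar\rho>0$ and a neighborhood $\Sigma'$ of $0$ in $\Sigma$ such that the following holds for $\rho\le\bar\rho$.*

*(i) Let a trajectory in $V$ of duration at least $1$, with control in $\frac\rho2U$, end at $q\in\Sigma'$. Then its initial point can be steered in $V$, with control in $\rho U$, to every $q'\in\Sigma$ with $|q'-q|\le c_0\rho$.*

*(ii) Every periodic $c_0\rho$-chain in $\Sigma'$ lies in one control set. If it has a point of height $0$, this control set contains $x_\alpha$.*

*(iii) Let a trajectory with control in $\rho U$ start at $p=(y,z)\in\Sigma\cap V$ and have passage time $T<\infty$. Put $\tilde p=[T,z]$. Until its next intersection $q$ with $\Sigma$, the trajectory stays within $C\rho$ of the uncontrolled orbit of $\tilde p$, and*
$$|p-\tilde p|\le C_0\rho,\qquad |q-P(\tilde p)|\le C_0\rho.$$
*A trajectory in $V$ starting at $x_\alpha$ can first meet $\Sigma$ only within $C_0\rho$ of $(\beta,0)$.*

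*Proof.* (i) The piece of $\Gamma_0$ of duration $1$ ending on $\Sigma$ is close to $x_0$. By (H3) and continuity of the Gramian, the linearization along it is controllable. Hence the derivative of its endpoint map is invertible on some three-dimensional space of bounded controls. The last unit piece of the given trajectory is close to this piece of $\Gamma_0$. Add to its control an element of that space with values in $\frac\rho2U$. The inverse function theorem with parameters gives the assertion.

(ii) Shrink $\Sigma'$ if necessary. If $y_n>0$, apply (i) to the uncontrolled orbit from $p_n$ to $P(p_n)$. If $y_n=0$, the orbit of $p_n$ tends to $x_\alpha$, where the system is locally controllable by (H3). So $p_n$ can be steered to $x_\alpha$ and then to the positive y-axis, from which the flow leads to $(\beta,0)=P(p_n)$. Again apply (i). This produces a periodic trajectory through all $p_n$.

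(iii) The difference $\Delta y=y(t)-e^{\lambda(t-T)}$ satisfies $\Delta\dot y=\lambda\Delta y+O(\rho)$ and $\Delta y(T)=0$. Thus $\Delta y=O(\rho)$ on $[0,T]$. Since $Q$ is small, the difference of the $w$-components satisfies
$$\tfrac{d}{dt}|\Delta w|\le-\tfrac\mu2|\Delta w|+C\rho,\qquad \Delta w(0)=0.$$
Thus $\Delta w=O(\rho)$. The rest of the trajectory takes bounded time. For a trajectory starting at $x_\alpha$, the same inequality holds for $|w|$. ∎

**Corollary 3.3.** *Let $\rho\le\bar\rho$. If two uncontrolled periodic orbits in $V$ lie in the same control set, then the corresponding orbits of $P$ are joined by $2C_0\rho$-chains in both directions.*

*Proof.* Some trajectory has successive intersections $p_0,\dots,p_n$ with $\Sigma$, where $p_0$ is on the first orbit and $p_n$ is within $C_0\rho$ of a point $p'$ of the second. Take the chain $P^{-1}(p_0),\tilde p_0,\dots,\tilde p_{n-1},p'$. ∎

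## 4. Controllability near a Shil'nikov bifurcation

For given $\alpha$ and $\rho$, count the control sets which contain $x_\alpha$ or an uncontrolled periodic orbit in $V$ with all return times at least $\tau$. Let $N(\tau,\rho)$ be the supremum of this number over $\alpha$. It is nonincreasing in both arguments. Define
$$\rho_1=e^{-\mu_0\tau},\qquad \rho_2=e^{-\min(\lambda_0,\,3\mu_0)\tau},\qquad \rho_3=e^{-\min(2\lambda_0-\mu_0,\,3\mu_0)\tau}.$$
Then $\rho_1>\rho_2\ge\rho_3$, and $\rho_2=\rho_3$ exactly when $\nu_0\le1/3$.

**Theorem 4.1.** *Assume (H1)–(H3). There are $c,C,\tau_0>0$ such that the following holds for $\tau\ge\tau_0$.*

*(i) For $j=1,2,3$: if $\rho\ge C\rho_j$, then $N(\tau,\rho)\le j$.*

*(ii) For $j=1,2$: if $\rho\le c\rho_j$, then $N(\tau,\rho)>j$. The same holds for $j=3$ if $\nu_0\ne1/2$.*

*(iii) For $0<r\le1$ one has $N(\tau,r\rho_3)\le Cr^{-3}$. If $\nu_0\neq1/2$, then*
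$$\liminf_{\tau\to\infty}N(\tau,r\rho_3)\ge c\log(1/r).$$

The upper bounds are proved in Subsection 4.1 and the lower bounds in Subsection 4.2.

### 4.1. Merging of control sets

Put $\chi=\min(2-\nu,3\nu)$. Let $\varepsilon\ge0$, and let $\delta>0$ be small compared with all constants chosen below. A *cycle* is a periodic $\varepsilon$-chain with heights at most $\delta$. If $h$ is its largest height, (2.3) gives
$$|\beta|\le Ch^\nu+\varepsilon,\qquad |z_n|\le Ch^\nu+\varepsilon. \tag{4.1}$$
Two periodic chains are *linked* if $C\varepsilon$-chains join them in both directions. All chains constructed below stay within $C(\delta^\nu+\varepsilon)$ of $0$.

For a small constant $b_1>0$, we call a cycle

- *deep* if $b_1^2h^\nu\le\varepsilon$;
- *steep* if it is not deep and its highest point $[T,z]$ satisfies $|T-t_k|\ge b_1$ for all $k$;
- *folded* otherwise.

Let $S_k$ be the strip $\{[T,z]\mid |T-t_k|\le b_0\}$.

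**Lemma 4.2.** *If $b_1$ is small enough, then for given $\alpha$ there is a single index $k$ such that all points of all folded cycles satisfy $|T-t_k|\le b_0/4$.*

*Proof.* Let $[T_1,z_1]$ be the highest point of a folded cycle, with $|T_1-t_k|<b_1$. Put $s=e^{-\mu t_k}$, so that $\varepsilon<2b_1^2s$. By (2.2) and (4.1), every point of the cycle satisfies
$$|\beta+g(T_n)|\le C(s^2+h)+\varepsilon\le3b_1^2s,$$
where $g(\infty)=0$. Since $|g(T_1)-g(t_k)|\le Cb_1^2s$, it follows that
$$|\beta+g(t_k)|\le Cb_1^2s,\qquad |g(T_n)-g(t_k)|\le Cb_1^2s,$$
with $C$ independent of $b_1$.

The critical values form a geometric sequence, so for small $b_1$ the first inequality determines $k$. On $[t_k-b_1,\infty]$, which contains all $T_n$, the function $|g|$ has a unique and nondegenerate maximum at $t_k$. Hence the second inequality gives $|T_n-t_k|\le Cb_1\le b_0/4$. ∎

We fix such a $b_1$. The second case in the next proof uses Shil'nikov's method of writing a map in cross form, cf. [16].

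**Lemma 4.3.** *Let $k$ be large, $y_*=e^{-\lambda t_k}$, and $\varepsilon\ge y_*^\chi$. Then any two periodic $\varepsilon$-chains in $S_k$ are linked.*

*Proof.* Put $s=y_*^\nu$. If $\varepsilon\ge s$, the assertion follows from (2.3). Otherwise let $\eta=(\varepsilon/s)^{1/2}<1$. The hypothesis says that
$$s\le\eta,\qquad y_*\le s\eta.$$
Write $\theta=T-t_k$ and $z_*=Z[t_k,0]$. Let $\Theta$ be the maximum of $|\theta|$ over both chains. By (2.3), their points satisfy
$$|y-y_*|\le Cs\eta\Theta,\qquad |z-z_*|\le Cs(\Theta+\eta). \tag{4.2}$$
Thus $F(\theta):=Y[t_k+\theta,z_*]-y_*$ satisfies
$$|F(\theta_n)|\le Cs\eta(\Theta+\eta) \tag{4.3}$$
at all these points. By (P2), for $|\theta|\le2b_0$,
$$F(\theta)=F(0)+\tfrac12g''(t_k)\theta^2(1+\vartheta)+O(s^2|\theta|),\qquad|\vartheta|\le\tfrac1{100}. \tag{4.4}$$
Let $K_1$ be a large constant.

*Case 1: $\Theta\le K_1\eta$.* By (4.2), both chains lie in the box
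$$|y-y_*|\le C\varepsilon,\qquad|z-z_*|\le C\varepsilon/s. \tag{4.5}$$
Take $(y,z)$ on one chain and $(y',z')$ on the other. By (2.3), the predecessor of $(y,z)$, the point $(y',z)$, and the successor of $(y',z')$ form a $C\varepsilon$-chain.

*Case 2: $\Theta>K_1\eta$.* The right-hand side of (4.3) is $O(s\Theta^2/K_1)$, and so is the last term of (4.4) for $|\theta|\le2\Theta$. Evaluation at a point with $|\theta_n|=\Theta$ shows that $F(0)=-\frac12g''(t_k)\Theta^2$ up to a relative error of $1/50$. Hence all $|\theta_n|\ge0.9\,\Theta$. At the two endpoints of each interval $I_\pm=\pm[\Theta/2,2\Theta]$, the function $F$ has opposite signs and modulus at least $cs\Theta^2$. On these intervals $|\partial_TY|\ge cs\Theta$.

Put $\zeta=(z-z_*)/s$. Choose $C_1$ large, independently of $K_1$, so that $|\zeta|\le C_1\Theta$ on both chains. Given a sign, $\theta'\in I_+\cup I_-$, $|\zeta|\le C_1\Theta$, and a jump $J$ with $|J|\le\varepsilon$, consider
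$$P[t_k+\theta,z_*+s\zeta]+J=[t_k+\theta',z_*+s\zeta'].$$
The first component reads $F(\theta)+O(s\Theta^2/K_1)=0$. It has a unique solution $\theta\in I_\pm$ of the given sign. The second component then determines $\zeta'$, and $|\zeta'|\le C_1\Theta$ by (2.3). Implicit differentiation gives
$$|d\theta|\le\frac{C}{K_1}\big(|d\theta'|+|d\zeta|\big),\qquad|d\zeta'|\le C|d\theta|+Cs|d\zeta|.$$
So the map $(\theta',\zeta)\mapsto(\theta,\zeta')$ has Lipschitz constant at most $1/2$.

Let $(p_n)_{n\in\mathbb Z}$ run through the first chain for $n\le0$ and through the second for $n\ge1$. Prescribe the signs of its $\theta_n$, its jumps $J_n$ for $n\ne0$, and $J_0=0$. The resulting equations
$$(\hat\theta_n,\hat\zeta_{n+1})=\Phi_n(\hat\theta_{n+1},\hat\zeta_n),\qquad n\in\mathbb Z,$$
have a solution by the contraction principle in the supremum norm. This solution is an $\varepsilon$-chain.

The sequence $(p_n)$ satisfies the same equations for $n\neq0$. Therefore the bounded numbers $d_n=\max(|\hat\theta_n-\theta_n|,|\hat\zeta_{n+1}-\zeta_{n+1}|)$ satisfy $d_n\le\frac12\max(d_{n-1},d_{n+1})$ for $n\ne0$. Thus $d_n\le C2^{-|n|}$. Truncation gives a $2\varepsilon$-chain from the first chain to the second. The other direction is symmetric. ∎

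If the two chains in Case 2 are orbits of $P$, then all $J_n$ vanish, and the proof gives heteroclinic orbits in both directions.

**Proposition 4.4.** *(i) Every deep cycle is contained in a periodic $C\varepsilon$-chain with a point of height $0$.*

*(ii) If $\varepsilon\ge\delta^\chi$, any two steep cycles are linked, and any two folded cycles are linked.*

*(iii) If $\varepsilon\ge\max(\delta,\delta^\chi)$, every steep cycle is linked with every folded cycle.*

*Proof.* For (i), run through the cycle twice and replace one point $(y_n,z_n)$ by $(0,z_n)$. This changes two jumps by at most $Ch^\nu\le C\varepsilon$. For folded cycles, (ii) follows from Lemmas 4.2 and 4.3, the latter applied with $C\varepsilon$. We prove the remaining assertions in three steps.

Let $K$ be a large constant and $\Lambda=e^{4\pi\lambda/\omega}$. As the height ranges over $[v,\Lambda v]$, the angle $\omega T$ makes two turns. Call a curve in $\Sigma^+$ *long* if it joins the heights $0$ and $K\Lambda\delta$, stays between them, and satisfies $|z|\le C\delta^\nu$.

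*Step 1: From a steep cycle, $C\varepsilon$-chains reach every point of some long curve. If $\varepsilon\ge\delta$, the same holds for a folded cycle.*

For the second assertion, jump directly to the points $(y,z_n)$ with $0\le y\le K\Lambda\delta$.

For the first, let $p_1=(h,z_1)$ be the highest point. By (P1), we can change $Y(p_1)$ by any amount of modulus at most $K\Lambda h$ through a change of $T$ of size $Ch^{1-\nu}$. This changes the height of $p_1$ by at most
$$Ch^{2-\nu}\le C\varepsilon.$$
Apply $P$ and add the original jump $p_2-P(p_1)$. The points so reached contain a curve joining the heights $Kh$ and $K\Lambda h$.

Now suppose that we have reached a curve joining the heights $v$ and $\Lambda v$ and staying between them, where $Kh\le v\le K\delta$. By (2.2), $Y-\beta$ takes on it values above $cv^\nu$ and below $-cv^\nu$. By (4.1), $|\beta|\le CK^{-\nu}v^\nu\le cv^\nu/2$. Since $\nu<1$, its image under $P$ contains a curve joining the heights $0$ and $2\Lambda v$. By (2.3), this image lies in $|z|\le C\delta^\nu$. Replace $v$ by $\min(2v,K\delta)$ and repeat. After finitely many steps we obtain a long curve.

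*Step 2: Every steep cycle is reached by a $C\varepsilon$-chain from some point of any long curve.*

Let $p_1=[T_1,z_1]$ be the highest point. For a large constant $K_2$, take a part of the curve which crosses the strip $|T-T_1|\le K_2\delta^\nu$. By (P1) and (2.3), $Y-Y(p_1)$ has opposite signs at its ends. So it contains a point $q_1$ with
$$Y(q_1)=Y(p_1),\qquad|Z(q_1)-Z(p_1)|\le C\delta^{2\nu}.$$
The point $q_2=p_2+P(q_1)-P(p_1)$ has the same height as $p_2$. Hence
$$|P(q_2)-P(p_2)|\le C\delta^{3\nu}\le C\varepsilon,$$
and $q_1,q_2,p_3$ is a $C\varepsilon$-chain. Steps 1 and 2 complete the proof of (ii).

*Step 3: If $\varepsilon\ge\max(\delta,\delta^\chi)$, the assertion of Step 2 also holds for a folded cycle $p_n=[T_n,z_n]$.*

On the part of the long curve between the heights $K\delta$ and $K\Lambda\delta$, the vector $M(e^{z+\kappa T})$ turns twice around $0$. Its norm is at least $c(K\delta)^\nu$, and for large $K$ the other terms of (2.2) are small in comparison. Hence the curve has a point $q$ with
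$$Y(q)=0,\qquad z_1\le Z(q)\le C\delta^\nu.$$

Starting with $z_1'=Z(q)$, we construct points $q_n=[T_n',z_n']\in S_k$ with
$$Y(q_n)=Y(p_n),\qquad 0\le z_n'-z_n\le C\delta^\nu.$$
Let $\iota=\pm1$ be the sign of $\partial_TZ$ on $S_k$, and let $s=e^{-\mu t_k}$. Given $z_n'$, consider
$$T\mapsto\operatorname{sign}(g(t_k))\,\big(Y[T,z_n']-Y(p_n)\big).$$
By (P2), this function is nonnegative at $T_n$. At $t_k+\iota b_0$ it is at most $-cb_0^2s+Cs\delta^\nu<0$, because $|T_n-t_k|\le b_0/4$. Let $T_n'$ be a zero between these two points.

From $Y(q_n)=Y(p_n)$ and (P2) we get $z_n'-z_n\le Cb_0|T_n'-T_n|$. Since $\iota(T_n'-T_n)\ge0$ and $b_0$ is small,
$$Z(q_n)-Z(p_n)\ge(c-Cb_0)\,s\,|T_n'-T_n|\ge0.$$
Put $z_{n+1}'=z_{n+1}+Z(q_n)-Z(p_n)$. Then $0\le z_{n+1}'-z_{n+1}\le Cs$, so the construction continues.

All heights are $O(\delta)$, so $q,q_1,q_2,\dots$ has jumps at most $\varepsilon+C\delta\le C\varepsilon$. Two of the $q_n$ are $\varepsilon$-close. Thus $q$ leads to a periodic $C\varepsilon$-chain in $S_k$, which is linked with the given cycle by Lemma 4.3. Steps 1–3 prove (iii). ∎

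We obtain a statement which also covers controlled periodic trajectories.

**Theorem 4.5.** *Assume (H1)–(H3). There are $\gamma\in(0,1)$ and $C,\tau_0,\bar\rho>0$ with the following property. Let $j\in\{1,2,3\}$, $\tau\ge\tau_0$, and $C\rho_j\le\rho\le\bar\rho$. Consider all periodic trajectories in $V$ which meet $\Sigma$, have controls in $\gamma\rho U$, and have all passage times at least $\tau$. For every small $\alpha$, these trajectories and $x_\alpha$ lie in at most $j$ control sets for the range $\rho U$.*

*Proof.* Put $\delta=e^{-\lambda\tau}$ and $\varepsilon=2C_0\gamma\rho$. Choose $\gamma\le1/2$ so that the $C\varepsilon$-chains above are $c_0\rho$-chains. For large $\tau_0$ and small $\bar\rho$ they lie in $\Sigma'$.

By Lemma 3.2(iii), the intersections $p_n$ of a periodic trajectory with $\Sigma$ give a cycle $(\tilde p_n)$. By Lemma 3.2(i), $p_n$ can be steered to $\tilde p_{n+1}$, and $\tilde p_n$ to $p_{n+1}$. So the trajectory and its cycle lie in the same control set. By Lemma 3.2(ii), linked cycles lie in the same control set, and deep cycles lie in that of $x_\alpha$.

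If all cycles are deep, we are done. Otherwise (4.1) and (H2) give $|\alpha|\le C\delta^\nu$. Then $|\alpha|\tau$ is bounded, and
$$\delta^\nu\asymp\rho_1,\qquad\max(\delta,\delta^\chi)\asymp\rho_2,\qquad\delta^\chi\asymp\rho_3. \tag{4.6}$$
Take $C$ large. For $j=1$ we get $\varepsilon\ge\delta^\nu$, so all cycles are deep after all. For $j=2$ and $j=3$, apply Proposition 4.4. ∎

*Proof of Theorem 4.1(i).* By monotonicity we may take $\rho=C\rho_j$. Apply Theorem 4.5 with $u=0$ and with $\tau$ decreased by a constant. ∎

*Proof of the upper bound in Theorem 4.1(iii).* The orbits in question have heights at most $\delta=Ce^{-\lambda\tau}$. If there are any, (4.6) holds. It suffices to put $\varepsilon=r\delta^\chi$ and to bound the number of control sets for $\rho=C\varepsilon$ by $Cr^{-3}$.

Orbits with largest height $h\le r^{1/\chi}\delta$ lie, together with $x_\alpha$, in at most three control sets by Proposition 4.4. We regard the remaining orbits as $0$-chains. As such, each is steep or folded.

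The folded ones lie in one strip $S_k$. Apply the proof of Lemma 4.3 with $y_*^\chi$ in place of $\varepsilon$. If some orbit has a point with $|\theta|>K_1\eta$, Case 2 joins it to every other one by heteroclinic orbits in both directions. Otherwise all lie in the box (4.5), whose sides are at most $C\delta^\chi$ and $C\delta^\chi/s$. Cover it by $Cr^{-2}$ boxes with sides $\varepsilon$ and $\varepsilon/s$. As in Case 1, orbits meeting the same small box are linked.

For a steep orbit with highest point $[T_1,z_1]$, the number $T_1$ lies in one of $C(1+\log(1/r))$ intervals $[t_k+b_1,t_{k+1}-b_1]$. Moreover $|z_1|\le C\delta^\nu$, and the next height satisfies $y_2\le\delta$. Suppose that a second orbit, marked by primes, has the same interval and
$$|z_1-z_1'|\le r\delta^\nu,\qquad|y_2-y_2'|\le r\delta.$$
By (P1), there is $T$ with $Y[T,z_1]=y_2'$ and
$$|T-T_1'|\le Cr\delta^\nu,\qquad|T-T_1|\le Cr\delta h^{-\nu}.$$
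The point $[T,z_1]$ is within $Cr\delta^{2-\nu}$ of $p_1$. Its image has the same height as $p_2'$ and is within $Cr\delta^{2\nu}$ of it. So its second image is within $Cr\delta^{3\nu}$ of $p_3'$. By symmetry the two orbits are linked. This leaves at most $Cr^{-2}(1+\log(1/r))\le Cr^{-3}$ classes. ∎

### 4.2. Separation of control sets

Let $q(\xi)=a_\infty-\xi^2$, where $a_\infty=1.4011\ldots$ is the Feigenbaum parameter. This map sends $[-\frac32,\frac32]$ into its interior. We use the following facts, cf. Sullivan [18] and de Melo and van Strien [4, Chapter VI].

In this interval, $q$ has a hyperbolic repelling orbit $O_j$ of period $2^j$ for every $j\ge0$. Let $\xi_j$ be its point closest to $0$. The maps
$$q_j(\xi)=-\xi_j^{-1}\,q^{2^{j+1}}(-\xi_j\xi)$$
are even unimodal maps of $[-1,1]$ with $q_j(\pm1)=-1$, $q_j'(-1)>1$, and $\max q_j<1$. They converge in $C^1$ to a map with the same properties. The ratios $|\xi_{j+1}/\xi_j|$ lie in $(0,1)$ and converge to a number in $(0,1)$.

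**Lemma 4.6.** *There are $c,L>0$ such that for $i>j$ no $cL^{-j}$-chain of $q$ leads from $O_i$ to $O_j$.*

*Proof.* Choose $b<1$ and $c'>0$ such that, for all $l$,
$$|\xi_{l+1}/\xi_l|\le b,\qquad q_l([-b,b])\subset[-b+c',b-c'].$$
Consider an $\varepsilon$-chain starting on $O_i$. We may assume that it starts at $\xi_i$. We claim for $l\le j$ that its points with indices divisible by $2^{l+1}$, divided by $-\xi_l$, form an $L^{l+1}\varepsilon$-chain of $q_l$ in $[-b,b]$, provided $L^{l+1}\varepsilon\le c'$.

Indeed, the derivatives of $q$ and $q_l$ and the ratios $|\xi_l/\xi_{l+1}|$ are bounded. So taking every second point and rescaling multiplies the jumps by at most a constant $L$. The new chain starts in $[-b,b]$ and stays there by the choice of $c'$. The claim follows by induction.

A chain reaching $O_j$ could be continued along $O_j$ to an index divisible by $2^{j+1}$. This contradicts the claim for $l=j$, since $O_j$ misses $(-|\xi_j|,|\xi_j|)$. ∎

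*Proof of Theorem 4.1(ii) and of the lower bound in (iii).* Choose $k$ with $g(t_k)>0$ and $t_k-\tau$ bounded, such that passage times at least $t_{k-2}$ give return times at least $\tau$. Below, $o(1)$ refers to $\tau\to\infty$.

By Lemma 2.1 and the implicit function theorem, the equations $\partial_TY=0$ and $Z=z$ have a solution $(T_*,z_*)=(t_k,0)+O(e^{-\mu t_k})$, continuous in $\alpha$. From now on put
$$y_*=e^{-\lambda T_*},\quad s=y_*^\nu,\quad\theta=T-T_*,\quad\zeta=z-z_*,\quad d=Y[T_*,z_*]-y_*.$$
Taylor's formula gives
$$\begin{aligned}Y&=y_*+d-As\theta^2+Bs\zeta+s\,O(|\theta|^3+|\theta\zeta|+\zeta^2),\\ Z&=z_*+Es\theta+s\,O(\theta^2+|\zeta|),\end{aligned} \tag{4.7}$$
with the corresponding bounds for first derivatives. Here $A,B,|E|\asymp1$.

For $|\alpha|\le C\rho_1$ one has $d=\beta(\alpha)+(1+o(1))\,g(t_k)|_{\alpha=0}$. By (H2) and the intermediate value theorem, we can choose such an $\alpha$ at which $d$ equals any prescribed continuous function of $\alpha$ of size $o(\rho_1)$. For this parameter,
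$$-\beta\asymp s\asymp\rho_1,\qquad y_*\asymp e^{-\lambda_0\tau}. \tag{4.8}$$

*The first scale.* Choose $d=0$, so that $p_*=(y_*,z_*)$ is a fixed point of $P$. Let $\rho\le c\rho_1$. By Lemma 3.2(iii), a trajectory in $V$ from $x_\alpha$ can first meet $\Sigma$ only at a height at most $\beta+C_0\rho<-C_0\rho$. By the same lemma, it cannot meet $\Sigma$ again. So the control set of $x_\alpha$ contains no uncontrolled periodic orbit, and $N\ge2$.

*The second scale for $\nu_0>1/3$.* Keep $d=0$. Solve $z=Z[T,z]$ for $z=z(T)$. The function $Y[T,z(T)]-e^{-\lambda T}$ is positive at $t_{k-2}$ and negative at $t_{k-1}$. So there is a second fixed point $p^\circ$ with passage time in $(t_{k-2},t_{k-1})$.

For a small constant $c_1$, let
$$W=\{(y,z)\mid0\le y\le e^{\lambda b_0}y_*,\ |\zeta|\le c_1y_*/s\}.$$
Then $p_*\in W$ and $p^\circ\notin W$. On $W$, (P2) and (2.2) give
$$Y\le y_*-cs\min(\theta^2,1)+Cs|\zeta|.$$
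Let $p\in W$ be followed by $p'$ in a $c_1y_*$-chain. Then $y'\le(1+Cc_1)y_*\le e^{\lambda b_0}y_*$. The condition $y'\ge0$ forces $\theta^2\le Cy_*/s$. Hence
$$|\zeta'|\le Cs(|\theta|+|\zeta|)+c_1y_*\le C(sy_*)^{1/2}\le c_1y_*/s.$$
The last inequality holds because $s^3/y_*\to0$ for $\nu_0>1/3$.

Thus no $c_1y_*$-chain leaves $W$. By Corollary 3.3, the points $x_\alpha,p_*,p^\circ$ lie in three different control sets if $\rho\le c\rho_2$.

*The third scale for $\nu_0>1/2$.* Put
$$\eta=\frac{\lambda y_*}{As},\qquad d=a_\infty As\eta^2,\qquad\theta=-\eta\xi,\qquad\zeta=-Es\eta\upsilon. \tag{4.9}$$
Then $y=y_*e^{\lambda\eta\xi}$ and $As\eta^2=\lambda y_*\eta\asymp\rho_3$. Moreover $\eta\to0$ and $s/\eta\to0$. By (4.7), in the coordinates $(\xi,\upsilon)$ the map $P$ converges in $C^1$ on bounded sets to
$$G(\xi,\upsilon)=(q(\xi),\xi).$$
A jump of size $r\rho_3$ changes these coordinates by $O(r)$. For small $r$, an $r\rho_3$-chain starting in $[-\frac32,\frac32]\times[-2,2]$ therefore stays in this rectangle. Its first coordinates form a $(Cr+o(1))$-chain of $q$.

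*The third scale for $\nu_0<1/2$.* Use (4.9) with $\eta=BEs/A$ instead. Now $s\eta^2\asymp s^3\asymp\rho_3$ and $y_*\eta=o(s^3)$. By (4.7), the map
$$\Psi(\xi,\upsilon)=\Big(\frac{Y-y_*}{As\eta^2},\,-\frac{Z-z_*}{Es\eta}\Big)$$
converges in $C^1$ on bounded sets to the diffeomorphism $(\xi,\upsilon)\mapsto(q(\xi)-\upsilon,\xi)$ of $\mathbb R^2$. On any fixed bounded set, $\Psi$ thus has an inverse branch converging in $C^1$ to the inverse of this diffeomorphism.

Suppose that $p'$ has bounded coordinates $(\xi',\upsilon')$ and $|p'-P(p)|\le r\rho_3$. Then $p$ has positive height by (4.8), and
$$\Psi(p)=(0,\upsilon')+O(r)+o(1).$$
Since $P$ is injective, $p$ is given by the inverse branch:
$$(\upsilon,\xi)=(q(\upsilon'),\upsilon')+O(r)+o(1).$$
For $r=0$ the convergence is again in $C^1$. So the conclusions of the previous case hold for $P^{-1}$, in the coordinates $(\upsilon,\xi)$, with chains read backward.

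*Conclusion.* Fix a small $r$ and an integer $n$. The orbits $O_0,\dots,O_n$ give hyperbolic periodic orbits of $G$, and hence periodic orbits of $P$ for large $\tau$. If two of them lie in one control set for $\rho=r\rho_3$, Corollary 3.3 provides chains in both directions. In either case we obtain a $(Cr+o(1))$-chain of $q$ from $O_i$ to $O_j$ with $j<i\le n$. Lemma 4.6 excludes this if $Cr<cL^{-n}$.

Together with $N\ge1$, this proves the lower bound in (iii). Fixing $r$ small enough for $n=3$ proves (ii) for $j=3$. It also proves (ii) for $j=2$ when $\nu_0\le1/3$, since then $\rho_2=\rho_3$. ∎

### 4.3. Invariant control sets

A nonempty compact set $D$ is an *invariant control set* if $D=\operatorname{cl}\mathcal O^+(x)$ for all $x\in D$. Here the reachable sets are taken in all of $\mathbb R^3$.

**Theorem 4.7.** *Assume (H1)–(H3) and let $\tau$ be large. Consider compact invariant control sets $D\subset V$ in which all return times of uncontrolled orbits are at least $\tau$.*

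*(i) If $\nu_0<1/2$, there are none for small $\alpha$ and $\rho>0$.*

*(ii) If $\nu_0>1/2$, there are none for small $\alpha$ and $\rho\ge Ce^{-(2\lambda_0-\mu_0)\tau}$. For a suitable $\alpha=O(e^{-\mu_0\tau})$, there is one for every $0<\rho\le ce^{-(2\lambda_0-\mu_0)\tau}$.*

*Proof.* No trajectory leaves $D$. Since $x_\alpha$ can be steered out of $V$ along the negative $y$-axis, $x_\alpha\notin D$. Hence $S=D\cap\Sigma$ is a nonempty compact subset of $\{0<y\le\delta\}$, where $\delta=Ce^{-\lambda\tau}$. By Lemma 3.2(i), $S$ contains the $c_0\min(\rho,\bar\rho)$-neighborhood of $P(S)$. In particular $|\beta|\le C\delta^\nu$, so (4.6) holds.

(i) This is the usual volume argument. By Lemma 2.1, $|\det DP|\ge cy^{2\nu-1}>1$ on $S$. But $P$ is injective, $P(S)\subset S$, and $S$ has positive area, which is a contradiction.

(ii) Let $c_2$ be small and $K_3$ large. Call a curve in $S$ *admissible* if the lengths $\ell$ and $\ell_z$ of its projections to the $y$- and $z$-axes satisfy
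$$\ell\ge K_3\delta^{2-\nu},\qquad \ell_z\le c_2(\ell/\delta)^2.$$
For $\rho\ge C\rho_3$, the set $S$ contains an admissible segment parallel to the $y$-axis.

Take an admissible curve with largest height $h$, and put $\theta=\ell/h$, so that $\ell/\delta\le\theta<1$. Starting at its highest point, it has a part on which $T$ fills an interval of length $\theta/\lambda$. By Lemma 2.1, on this interval
$$|\partial_TY|+|\partial_T^2Y|\ge ch^\nu,\qquad|\partial_T^3Y|\le Ch^\nu.$$
By Taylor's formula, the oscillation of $Y$ on this interval, for fixed $z$, is at least $ch^\nu\theta^2$. So the image of this part satisfies
$$\ell'\ge h^\nu(c\theta^2-C\ell_z)\ge\tfrac c2h^\nu\theta^2\ge\tfrac c2\delta^{\nu-2}\ell^2\ge2\ell$$
and
$$\ell_z'\le Ch^\nu\theta\le C\delta^{\nu/2}(\ell')^{1/2}\le C\delta^{2\nu-1}(\ell'/\delta)^2.$$
Since $\nu>1/2$, the image is again admissible. Iteration contradicts $\ell\le\delta$.

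For existence, choose $\alpha$ as in (4.9), let $\rho\le c\rho_3$, and start at the fixed point corresponding to $O_0$. All $2C_0\rho$-chains from this point stay in the rectangle found above. Heights there are $\asymp y_*$, which is much larger than $\rho$. So every trajectory starting there reaches $y=1$.

By Lemma 3.2(iii) and induction, all trajectories from the fixed point stay close to $\Gamma_0\cup\{x_0\}$ and meet $\Sigma$ only in this rectangle. The closure of its reachable set is therefore a compact subset of $V$ which no trajectory leaves. By Zorn's lemma it contains a minimal nonempty compact set $D$ with this property. Minimality gives $D=\operatorname{cl}\mathcal O^+(x)$ for all $x\in D$. ∎

## 5. An example

Consider the third order equation
$$\xi'''+a_2\xi''+a_1\xi'-a_0\xi+\xi^2=u(t),\qquad u(t)\in[-\rho,\rho],$$
with coefficients depending smoothly on $\alpha$. Shil'nikov loops of equations of this type have been studied numerically, cf. [7]. We do not verify (H1) and (H2) here, but suppose that they hold for a loop at the origin.

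The linearization is in controller form, so (H3) holds. Its trace is $\lambda_0-2\mu_0=-a_2(0)$. Thus $\nu_0>1/2$ exactly when $a_2(0)>0$, and $\nu_0\le1/3$ exactly when $a_2(0)\le-\lambda_0/3$.

By (4.8), the lower bounds are attained at parameters with $|\beta|\asymp\rho_1$. There the three scales are comparable to powers of $|\beta|$:

| damping | $\rho_1$ | $\rho_2$ | $\rho_3$ |
|---|---|---|---|
| $a_2(0)>0$ | $\lvert\beta\rvert$ | $\lvert\beta\rvert^{1/\nu_0}$ | $\lvert\beta\rvert^{2/\nu_0-1}$ |
| $-\lambda_0/3<a_2(0)<0$ | $\lvert\beta\rvert$ | $\lvert\beta\rvert^{1/\nu_0}$ | $\lvert\beta\rvert^{3}$ |
| $a_2(0)\le-\lambda_0/3$ | $\lvert\beta\rvert$ | $\lvert\beta\rvert^{3}$ | $\lvert\beta\rvert^{3}$ |

Among these three cases, the invariant control sets of Theorem 4.7 occur only in the first.

## 6. Conclusions and open problems

Under (H1)–(H3), an exponentially small control range places the equilibrium and all periodic orbits with return times at least $\tau$ in at most three control sets. The two exponents in $\rho_3$ have different origins. A jump of order $\delta^{2-\nu}$ lets a chain leave a steep cycle, and a jump of order $\delta^{3\nu}$ lets it enter one.

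Several questions remain. We have not proved that $\rho_3$ is optimal for $\nu_0=1/2$, where the rescaled return map does not become one-dimensional. The bounds $c\log(1/r)$ and $Cr^{-3}$ in Theorem 4.1(iii) are far apart. Apart from that of the equilibrium, control sets without an uncontrolled periodic orbit are not counted by $N$; Theorem 4.5 covers their periodic trajectories only after the control range is enlarged by a fixed factor. Finally, it would be of interest to find the corresponding scales for bifocal loops in $\mathbb R^4$.
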